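\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\begin{document}
\parskip 1ex

\title{The Memory Lost by Deterministic Simulations\\ on a PRAM with Static Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many operational memory cells must be given up when a fault-free PRAM is simulated, deterministically and step by step, on a PRAM with constant fractions of static, detectable faults.
The faulty machine has $n$ processors and $m$ cells of $\Theta(\log m)$ bits.
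The simulation of Chlebus, G{\k a}sieniec and Pelc has slowdown $\cO(\log m)$ and provides a constant fraction of the memory.
For $\log m\le t\le\sqrt{m/\log m}$, we give a simulation with slowdown $\cO(t)$ that loses only $\cO(\frac{m}{t\log m}+n)$ operational cells.
This is optimal among the simulations that store and move words without encoding them, provided that $m\ge nt^{2+\delta}$ for a constant $\delta>0$.
Moreover, every simulation with worst-case slowdown $t$, whatever encoding it uses, loses $\Omega(\frac{m}{(t\log m)^2})-\cO(n)$ cells.
The lower bounds hold even for a CRCW PRAM with no faulty processors and unlimited preprocessing.
\end{abstract}

\section{Introduction}

A memory with faulty cells is useful to the extent that programs can address the remaining ones.
Chlebus, G{\k a}sieniec and Pelc~\cite{CGP} showed that a PRAM can hide any pattern of static faults that affects bounded fractions of its $n$ processors and $m$ cells.
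Their deterministic simulation has slowdown $\cO(\log m)$.
It offers the simulated program only a constant fraction of the operational cells, because the others hold pointers or stay unused.

We study how far this fraction can be improved.
The {\em loss\/} of a simulation is the number of operational cells minus the number of cells that it offers.
With unlimited time per access nothing needs to be lost, since the $i$th operational cell can be found by scanning the memory.
We show that speed has to be paid for with memory.
For simulations that do not encode the stored words, and for memories that are not too small, we find the price up to a constant factor.

A lower bound has to allow for two things.
The processors may cooperate, so that one step of the simulation inspects many more cells than one processor could.
The stored words may also be encoded, so that no word has a physical address.
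Our first lower bound allows cooperation, and the second allows both.

\noindent
{\bf Overview of the results.}
Here cells have $\Theta(\log m)$ bits, each processor has $\cO(1)$ registers, and slowdown is measured in the worst case over the steps of a deterministic step-by-step simulation.

\noindent
{\sc The simulation} (Theorem~\ref{t-upper}):
\begin{quote}
For $\log m\le t\le\sqrt{m/\log m}$, slowdown $\cO(t)$ can be achieved with loss $\cO(\frac{m}{t\log m}+n)$, on each of the EREW, CREW and CRCW variants.
Preprocessing takes time $\frac mn\, t^{\cO(1)}$, which is more than in~\cite{CGP}.
The memory is divided into bins of $\Theta(t)$ cells, and only $\cO(1)$ bits per bin are stored.
This is too little to record how many operational cells the bins have.
Some addresses are therefore assigned to pairs of bins, and are located by comparing the two bins.
\end{quote}

\noindent
{\sc A matching lower bound} (Theorem~\ref{t-copy}):
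\begin{quote}
Call a simulation {\em copying\/} if it treats the stored words as indivisible, as both our simulation and that of~\cite{CGP} do.
If $t\ge\log m$ and $m\ge nt^{2+\delta}$, then every copying simulation with slowdown $\cO(t)$ loses $\Omega(\frac{m}{t\log m})$ cells.
In particular, at the slowdown of~\cite{CGP} and for $m\ge n\log^{2+\delta}m$, the optimal loss of a copying simulation is $\Theta(m/\log^2 m)$.
\end{quote}

\noindent
{\sc Arbitrary encodings} (Theorem~\ref{t-any}):
\begin{quote}
Every simulation with slowdown $t$ loses $\Omega(\frac{m}{(t\log m)^2})-\cO(n)$ cells.
In particular, a simulation that loses only $\cO(n)$ cells has slowdown $\Omega(\sqrt{m/n}/\log m)$.
We do not determine the optimal loss for arbitrary encodings.
\end{quote}

\noindent
{\bf Related work.}
Randomized simulations on PRAMs with faulty memory were introduced by Chlebus, Gambin and Indyk~\cite{CGI}.
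Indyk~\cite{Indyk} exploited operations on whole words, and G{\k a}sieniec and Indyk~\cite{GI} improved the preprocessing and the work of such simulations.
These papers are concerned with time and work.
We know of no earlier trade-off between slowdown and loss.

Kuznetsov and Tsybakov~\cite{KT} showed that defects known to the writer cost asymptotically no more than the defective cells themselves, when the whole memory is encoded and decoded at once.
Kim et al.~\cite{Kim} studied linear codes for defects in which an update rewrites few cells.
There the writer knows the defects, whereas here it pays for finding them.

If the $i$th simulated cell is kept in the $i$th operational cell, then translating an address is the operation {\em select\/} on the vector of faults.
The usual indexes for select, which store counts of blocks, lead to a loss larger than ours by a factor of $\log t$.
That factor is inherent in select: Golynski~\cite{Gol} proved that $\cO(\log m)$ bit probes require an index of $\Omega(m\log\log m/\log m)$ bits; see also~\cite{Milt,GORR}.
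Lower bounds for select do not apply to simulations, which may lay out the cells in any order, and our layout beats Golynski's bound.

The idea of shifting block counts so that they become distinct modulo the number of blocks is taken from the depth-three circuits for majority of Lecomte and Ramakrishnan~\cite{LR}.
They use it to verify a sum.
We turn it into a bijection, and find the shifts greedily in the manner of hash-and-displace schemes~\cite{BBD}.
Indivisibility is a customary assumption in lower bounds on moving data~\cite{AV}.
Lemma~\ref{l-spread} is a weighted form of the passage to a spread family used in~\cite{GLMWZ,ALWZ}.
Section~\ref{any} uses the conditioning technique of~\cite{Mon,RT} and Natarajan's lemma~\cite{Nat}.

Section~\ref{model} defines the model.
Sections~\ref{prep} and~\ref{proper} describe the two phases of the simulation.
Sections~\ref{copy} and~\ref{any} contain the lower bounds.

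\section{Model of Computation}
\label{model}

The machine is that of~\cite{CGP}.
It has $n$ synchronous processors and $m$ shared cells.
At most $f_pn$ processors and at most $f_sm$ cells are faulty, where $f_p,f_s>0$ are constants with $f_p+f_s<1$.
The faults do not change, and a faulty processor does nothing.
A processor that accesses a cell learns at once whether the cell is faulty, so a cell can be {\em tested\/} by reading it.

Each processor keeps its whole state in a constant number of fault-free registers.
The total number of registers is denoted by $\ell$, so $n\le\ell=\cO(n)$.
Cells and registers have $w\ge\log m$ bits.
Logarithms are binary.
We write $Q=2^w$ and $[N]=\{0,\dots,N-1\}$.

A {\em simulation\/} consists of a deterministic preprocessing and a deterministic procedure that serves {\em batches}.
A batch consists of at most $n$ reads, or of at most $n$ writes, addressed to {\em virtual cells\/} of $w$ bits.
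It is disclosed only after the previous batch has been served.
The {\em slowdown\/} is the worst-case time to serve a batch.
The {\em loss\/} is the least integer $L\ge0$ such that, for every admissible pattern of faults, the number of virtual cells is at least the number of operational cells minus~$L$.

A simulation is {\em copying\/} if it treats each written value as a {\em token}.
A cell or register then holds either a token or an ordinary word.
Tokens can be copied, overwritten and told from ordinary words, but the computation cannot depend on which token is held.
A read must return a copy of the token last written to its address.
Thus tokens may be replicated, cached and relocated, and the ordinary words may form any data structure.

In Sections~\ref{prep} and~\ref{proper} we assume that $w=\Theta(\log m)$ and that the usual arithmetic instructions are available.
As in~\cite{CGP}, both $m/n$ and the number of registers per processor are at least sufficiently large constants.
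We use the following results.

\begin{fact}[\cite{CGP}, Theorems 1 and 2 and Section 4]
\label{f-cgp}
{\rm (a)} After preprocessing in time $\cO((\frac mn+\log n)\log n)$, a set of $\Omega(n)$ {\em active\/} processors emulates $n$ fault-free processors with constant slowdown.
It provides them with $\Omega(m)$ fault-free virtual cells, accessible in time $\cO(\log m)$ per batch under the conflict rule of the machine.

{\rm (b)} If the active processors of an EREW PRAM hold distinct keys of $\cO(\log m)$ bits, one each, then they can build the compressed binary trie of the keys in time $\cO(\log m)$, each processor owning at most two nodes.
\end{fact}

The trie in (b) is the ``organized tree'' of~\cite{CGP}.
It is built there for virtual addresses, using only their binary representations.

\section{Preprocessing}
\label{prep}

Fix an integer $t$ with $\log m\le t\le\sqrt{m/\log m}$, and a prime $q$ with $t\le q\le2t$.
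We may assume that $m$ is large.
Preprocessing reserves one short interval of memory for an index.
Every operational cell outside this interval will hold a virtual cell.

\noindent
{\bf Stage 1:} An interval is reserved for the index.

Let $m_0=\lceil C_0(\frac{m}{qw}+n)\rceil$ for a sufficiently large constant $C_0$.
If $m_0>(1-f_s)m/4$, then the simulation of Fact~\ref{f-cgp} already has loss $\cO(m_0)$, and we use it.
Otherwise, one of $\lfloor m/m_0\rfloor$ disjoint intervals of length $m_0$ has a fraction of faults at most
\[
\frac{f_sm}{m-m_0}\le\frac{4f_s}{3+f_s}<1\ .
\]
Apply Fact~\ref{f-cgp} to the whole memory.
The $n$ emulated processors find such an interval $R$ by tests and prefix sums.
Then they abandon their virtual memory and apply Fact~\ref{f-cgp} again, to $R$ alone.
No processor is faulty in this second application.
It yields an {\em index memory\/} of $\Omega(m_0)$ fault-free cells, with access time $\cO(\log m)$.
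The processors can still access physical cells outside $R$ in constant time.

\noindent
{\bf Stage 2:} The memory is divided into groups and bins.

Regard the cells of $R$ as faulty, and put $a=\lceil8/(1-f_s)\rceil$.
Cut the memory into {\em chunks\/} of $aq$ cells and {\em pages\/} of $aq$ chunks, completing the last page with imaginary faulty cells.
A chunk is {\em rich\/} if it has at least $q$ operational cells.
A page is {\em rich\/} if it has at least $q$ rich chunks.

\begin{lemma}
\label{l-rich}
At least a fraction $2/a$ of the pages are rich.
\end{lemma}
\begin{proof}
There are at least $\frac34(1-f_s)m$ operational cells outside $R$.
A page has $o(m)$ cells, so all pages together have at most $\frac32m$ cells.
Hence a fraction at least $(1-f_s)/2\ge4/a$ of these cells are operational.
A page that is not rich has fewer than $q\cdot aq+aq\cdot q$ operational cells, which is a fraction $2/a$ of its size.
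The remaining fraction $2/a$ must come from rich pages.
\end{proof}

Partition the pages into {\em groups}, each made of one rich page and at most $a-1$ other pages.
In each group mark $q$ rich chunks.
For $i\in[q]$, {\em bin\/} $i$ of the group consists of the $i$th marked chunk and those unmarked chunks whose ranks lie between $a^2i$ and $a^2(i+1)-1$.
The bins partition the group.
Each has at most $a^2+1$ chunks, hence at most $Cq$ cells, where $C=a(a^2+1)$.
Let $s_i\ge q$ be the number of operational cells of bin~$i$.

\noindent
{\bf Stage 3:} A record is computed for each group.

Storing the numbers $s_i$ could take $\Theta(q\log q)$ bits.
We store them only up to an unknown permutation of the residues, in the following sense.

\begin{lemma}
\label{l-code}
Let $q\le s_i\le Cq$ for $i\in[q]$.
There are positive integers $r_i$ such that the numbers $\sigma_i=s_i-r_i$ form a permutation of $[q]$, and a string of $\cO(q)$ bits from which all pairs $(i,r_i)$ can be listed, in some order, in one pass that takes time $\cO(q)$ and $\cO(1)$ registers.
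The string can be found in time $q^{\cO(1)}$ with $\cO(q)$ words of space.
\end{lemma}
\begin{proof}
We assign the values $\sigma_i$ in rounds.
Suppose that $z$ indices have no value yet, so that $z$ values are free.
For $\alpha,\beta\in[q]$, say that index $i$ {\em hits\/} the value $(s_i-\alpha i-\beta)\bmod q$.
If $\alpha$ and $\beta$ are random, then the values hit by different indices are uniform and pairwise independent.
A given free value is therefore hit by an unassigned index with probability at least $z/q-\binom z2/q^2\ge z/(2q)$.
So for some pair $\alpha,\beta$, found by trying all of them, $y\ge z^2/(2q)$ free values are hit.
Give each of these values to one unassigned index that hits it.
For such an index, $r_i=s_i-\sigma_i$ is positive and congruent to $\alpha i+\beta$ modulo~$q$.

To describe the round, write $\alpha$, $\beta$ and $y$.
Then write the chosen indices in increasing order, by their gaps in a prefix code of logarithmic length, each followed by $\lfloor r_i/q\rfloor\le C$.
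This determines their numbers $r_i$.
The gaps sum to at most $q$, so by concavity the description has
\[
\cO\Bigl(\log q+y\log\frac{2q}{y}\Bigr)=\cO\Bigl(y\log\frac{2q}{y}\Bigr)=\cO\Bigl(y\log\frac{2q}{z}\Bigr)
\]
bits, where the last step uses $2q/y\le(2q/z)^2$.
Charge them equally to the numbers $z,z-1,\dots,z-y+1$.
The total over all rounds is $\cO\bigl(\sum_{z=1}^q\log\frac{2q}{z}\bigr)=\cO(q)$.
\end{proof}

The {\em record\/} of a group consists of the addresses of its pages, one bit per chunk for the marks, and the string of Lemma~\ref{l-code}.
Since $w=\cO(q)$, it occupies $\cO(q/w)$ words.
The records are kept in the index memory, in slots of equal length.

\noindent
{\bf Stage 4:} A directory is built.

The groups receive consecutive ranges of virtual addresses, one address for each operational cell.
Each range has length at least $q^2$, and its first address is added to the record.
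For each multiple of $q^2$, a {\em directory\/} names the group whose range contains it.

\begin{lemma}
\label{l-prep}
The records and the directory fit in the index memory, and preprocessing takes time $\frac mn\,t^{\cO(1)}$.
\end{lemma}
\begin{proof}
There are $\cO(m/q^2)$ pages, groups and directory entries.
So the tables of Stages 2--4 take $\cO(m/(qw))$ words, which fit when $C_0$ is large.
One processor handles one group in time $q^{\cO(1)}$ with $\cO(q)$ words of workspace.
The upper bound on $t$ gives $q=\cO(m/(qw))$, so there is room to handle at least one group, and $\Omega(n/q)$ groups, at a time.
The rest consists of tests, prefix sums, broadcasts and two applications of Fact~\ref{f-cgp}.
\end{proof}

\section{Simulation Proper}
\label{proper}

We first assign the addresses of a group to its cells.
Number the operational cells of bin $i$ from $0$ to $s_i-1$.
The first $\sum_ir_i$ addresses are {\em fixed}.
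They are given to the last $r_i$ operational cells of each bin $i$, bin after bin, in the order in which the record lists the pairs $(i,r_i)$.

There remain $\sum_i\sigma_i=\binom q2$ addresses.
They are {\em floating}, and we identify them with the unordered pairs of bins in lexicographic order.
The pair $\{i,j\}$ with $\sigma_i>\sigma_j$ is stored in operational cell number $\sigma_j$ of bin~$i$.

\begin{lemma}
\label{l-bij}
This is a bijection between the addresses and the operational cells of the group.
\end{lemma}
\begin{proof}
The fixed addresses occupy the cells numbered $\sigma_i,\dots,s_i-1$ in bin~$i$.
As $j$ ranges over the bins with $\sigma_j<\sigma_i$, the number $\sigma_j$ takes each of the values $0,\dots,\sigma_i-1$ exactly once.
\end{proof}

To translate an address, a processor first consults the directory.
The address belongs to the group named there or to the next one.
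By passing over the record a constant number of times, the processor learns which bin or pair of bins is involved, their numbers $r_i$, and the addresses of their chunks.
This takes $\cO(q/w)$ reads of the index memory, hence time $\cO(q)$.

The processor then scans these bins, testing every cell.
This gives their numbers $s_i$, and so their numbers $\sigma_i$.
One more scan finds the required cell.
When all addresses have been translated, the accesses of the batch are performed at the physical addresses.
By Lemma~\ref{l-bij} they conflict exactly as the virtual accesses do.

\begin{theorem}
\label{t-upper}
Let $w=\Theta(\log m)$ and $\log m\le t\le\sqrt{m/\log m}$.
A faulty EREW, CREW or CRCW PRAM has a copying simulation of the fault-free PRAM of the same variant with slowdown $\cO(t)$, loss $\cO(\frac{m}{t\log m}+n)$ and preprocessing time $\frac mn\,t^{\cO(1)}$.
\end{theorem}
\begin{proof}
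Only the cells of $R$ are lost.
The time bounds have been shown for machines that allow concurrent reads.
On an EREW PRAM the addresses in a batch are distinct, but translation involves concurrent reads of two kinds.

The first kind are reads of the index memory.
Each active processor serves the processors that it emulates in turn.
For each read it forms a key from the index address followed by its own number, and the trie of Fact~\ref{f-cgp}(b) is built.
The keys with the same index address form a subtree.
The owner of its root reads the cell, and the value is passed down to the leaves.
This takes time $\cO(\log m)$ per read, as before.

The second kind are scans of the same bin.
Perform the scans in three phases, at most one per processor in each phase.
Give a scan of bin $i$ the {\em delay\/} $x$ if it serves the $x$th fixed address of that bin, where $0\le x<Cq$.
Give it the delay $Cq+j$ if it serves the pair $\{i,j\}$.
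A scan waits for as many rounds as its delay and then tests one cell per round.
Scans of the same bin in the same phase have different delays, so they never meet.
A phase takes time $\cO(q)$.
\end{proof}

\section{A Lower Bound for Copying Simulations}
\label{copy}

In this section and the next, no processor is faulty, and preprocessing and local computation are free.
A processor accesses one cell per step.
Concurrent reads are allowed, and concurrent writes are resolved by any fixed rule.
A batch may be shown to all the processors.
We use only batches with distinct addresses.
We write $f=f_s$, $F=\lfloor fm\rfloor$ and $\Lambda=L+\ell$.

Both lower bounds use the same patterns of faults.
Let $k$ and $B$ be positive integers with $B\ge1/(1-f)$ and $kB\le F$.
The first $kB$ cells form the {\em sparse region}, which is cut into $k$ segments of length~$B$.
Exactly one cell of each segment is operational, and we call it {\em hidden}.
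Outside the region, a fixed set of $F-k(B-1)$ cells is faulty; there is room for it because $F+k\le m$.

A pattern is thus specified by its set $E$ of hidden cells, and there are $B^k$ patterns.
Each has exactly $F$ faults, so the virtual addresses in $[N]$ are available for all of them, where $N=m-F-L$.
Let $W$ consist of the registers and the operational cells outside the sparse region.
Then
\begin{equation}
\label{e-W}
|W|=N+\Lambda-k\ .
\end{equation}
The members of $W\cup E$ are called {\em places}.

We first reduce a copying simulation to a family of decision trees.

\begin{lemma}
\label{l-trees}
Suppose that a copying simulation has slowdown $t$ and $\Lambda\le k/(24w)$.
Then there is a family $\cE$ of at least $2^{-k/8}B^k$ patterns, with injections $\lambda_E:[N]\to W\cup E$ for $E\in\cE$, that has the following property.
For every $h\ge n$ and every sequence $S\in[N]^h$ there is a decision tree which, for each $E\in\cE$, tests at most $2ht$ cells of the sparse region and outputs the values of $\lambda_E$ on~$S$.
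\end{lemma}
\begin{proof}
For each pattern, run the preprocessing and write distinct tokens to the $N$ addresses.
Order the registers and cells, and let $\lambda_E(i)$ be the first place that now holds token~$i$.
Exactly $\Lambda$ places are not of this form.
List them, each with the ordinary word that it holds or with the first place that holds the same token.
An entry has at most $2Q\cdot3Q\le Q^3$ possible values.
So there are at most $2^{3w\Lambda}\le2^{k/8}$ lists.
Let $\cE$ be a largest family of patterns with a common list.

The distinct addresses of $S$ can be read in at most $2h/n$ batches, with at most $2ht$ accesses in all.
The tree follows this computation, testing a cell of the sparse region when it is first accessed.
It knows the initial content of every listed place.
Any other place initially holds the first copy of a token, and the tree uses that place as the name of the token.
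The computation does not depend on the identities of tokens, so this is enough to follow it.
The token returned for address $i$ has the name $\lambda_E(i)$.
\end{proof}

A batch may be easy because the places of its addresses depend on a few common hidden cells.
The next lemma finds many addresses whose places cannot be predicted in this way.
A {\em guess\/} is a partial map $\phi$ from $[N]$ to registers and cells.
Its {\em score\/} $\score(\phi,E)$ is the sum, over the addresses $i$ in its domain, of $1$ if $\phi(i)=\lambda_E(i)$ and of $-2$ otherwise.

\begin{lemma}
\label{l-spread}
In the setting of Lemma~\ref{l-trees}, let $B\ge4$ and $b=k/(8m)$.
There are a distribution $\mu$ on $\cE$, a set $Z_0$ contained in every pattern in its support, and a set $U$ of at least $k/2$ addresses, such that
\begin{equation}
\label{e-spread}
\Ex_{E\sim\mu}\bigl[\mathbf 1_{Z\subseteq E}\;2^{\,b\cdot\score(\psi,E)}\bigr]\le(2/B)^{|Z|}
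\end{equation}
for every set $Z$ of cells of the sparse region disjoint from $Z_0$ and every guess $\psi$ whose domain is contained in~$U$.
\end{lemma}
\begin{proof}
For a guess $\phi$ and a set $Z$ of cells of the sparse region, put
\[
\Xi(\phi,Z)=(B/2)^{|Z|}\,B^{-k}\sum_{E\in\cE,\;E\supseteq Z}2^{\,b\cdot\score(\phi,E)}\ .
\]
Let $(\phi_0,Z_0)$ maximize $\Xi$.
We have $\Xi(\emptyset,\emptyset)\ge2^{-k/8}$.
At most $B^{k-|Z|}$ patterns contain $Z$, and $bN\le k/8$, so $\Xi(\phi,Z)\le2^{k/8-|Z|}$.
Hence $|Z_0|\le k/4$.

Let $\mu$ give to each $E\in\cE$ containing $Z_0$ a probability proportional to $2^{\,b\cdot\score(\phi_0,E)}$.
Let $U$ be the complement of the domain of $\phi_0$.
Then (\ref{e-spread}) is the inequality $\Xi(\phi_0\cup\psi,Z_0\cup Z)\le\Xi(\phi_0,Z_0)$.

It remains to bound $|U|$.
Let $i$ be in the domain of $\phi_0$, and let $\xi\in\{1,-2\}$ be its contribution to the score.
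Removing $i$ from the domain multiplies $\Xi$ by $\Ex_\mu2^{-b\xi}\ge2^{-b\,\Ex_\mu\xi}$.
By maximality $\Ex_\mu\xi\ge0$, so $\phi_0(i)=\lambda_E(i)$ with probability at least $2/3$.
Since every $\lambda_E$ is injective, so is $\phi_0$.
By (\ref{e-spread}), a cell of the sparse region outside $Z_0$ is operational with probability at most $2/B<2/3$.
So the values of $\phi_0$ lie in $W\cup Z_0$.
By (\ref{e-W}) this set has at most $N+k/4-k+k/4=N-k/2$ elements.
\end{proof}

\begin{theorem}
\label{t-copy}
For every $0<\delta\le1$ there is $c=c(f_s,\delta)>0$ such that a copying simulation with slowdown $t$, where $nt^{2+\delta}\le cm$, has loss at least $c\,\frac{m}{tw}-\ell$.
\end{theorem}
\begin{proof}
Put $\epsilon=\delta/12$.
Choose an integer $B=\Theta(t)$ such that $B\ge24t/\epsilon$, $B\ge1/(1-f)$ and $B^{\delta/2}\ge256/f$.
Put $k=\lfloor F/B\rfloor$ and $h=\lceil k/B^{1+\delta}\rceil$.
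If $c$ is small enough, then
\[
k\ge\frac{fm}{2B}\qquad\text{and}\qquad\max\{n,12/\epsilon\}\le h\le\frac{2k}{B^{1+\delta}}\ .
\]
It suffices to show that $\Lambda>k/(24w)$.
Suppose otherwise, and apply Lemmas~\ref{l-trees} and~\ref{l-spread}.
From now on all patterns are in the support of~$\mu$.

{\em Most computations find few hidden cells.}
For $S\in U^h$, let $Z(S,E)$ be the set of cells of $E\setminus Z_0$ tested by the tree for~$S$.
Given $S$, this set determines the path through the tree, and so the output.
The path is also determined by which of its tests find cells of $E\setminus Z_0$.
Thus at most $\binom{2ht}{j}$ sets of size $j$ occur as $Z(S,E)$.

Let $p(S,Z)$ be the probability that $Z(S,E)=Z$ for $E\sim\mu$.
Call $Z$ {\em typical\/} for $S$ if
\begin{equation}
\label{e-typ}
p(S,Z)\ge2^{-\epsilon h}(4/B)^{|Z|}\ .
\end{equation}
Inequality (\ref{e-spread}) with the empty guess gives $p(S,Z)\le(2/B)^{|Z|}$.
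So a typical set has at most $\epsilon h$ elements.
The probability that $Z(S,E)$ is not typical for $S$ is at most
\[
2^{-\epsilon h}(1+4/B)^{2ht}\le2^{-\epsilon h}e^{\epsilon h/3}\le1/2\ .
\]
Hence there is a pattern $E^*$ such that $Z(S,E^*)$ is typical for at least half of all $S\in U^h$.

{\em Many sequences find the same cells.}
The set $E^*$ has at most $(ek/(\epsilon h))^{\epsilon h}\le(eB^2/\epsilon)^{\epsilon h}\le\frac12B^{3\epsilon h}$ subsets of size at most $\epsilon h$.
So there are a set $Z$ and a family $\cS\subseteq U^h$ with $|\cS|\ge B^{-3\epsilon h}|U|^h$ such that, for every $S\in\cS$, the set $Z$ equals $Z(S,E^*)$ and is typical for~$S$.

Choose a nonempty $I\subseteq U$ that maximizes $|\cS\cap I^h|\cdot|I|^{-h/2}$.
Comparison with $U$ gives $|I|^{h/2}\ge B^{-3\epsilon h}|U|^{h/2}$, so $|I|\ge\frac k2B^{-\delta/2}$.
Since $b\ge f/(16B)$, we obtain
\begin{equation}
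\label{e-I}
\frac{b|I|}{4}\ge\frac{fk}{128B^{1+\delta/2}}\ge\frac{2k}{B^{1+\delta}}\ge h\ .
\end{equation}
Let $S$ be uniform in $\cS\cap I^h$.
By the choice of $I$, for every $I'\subseteq I$,
\begin{equation}
\label{e-sub}
\Pr[S\in(I')^h]\le(|I'|/|I|)^{h/2}\ .
\end{equation}

{\em A contradiction.}
Put $I_E=\{i\in I:\lambda_E(i)=\lambda_{E^*}(i)\}$.
Draw $E\sim\mu$ independently of $S$, and let $\pi$ be the probability that $Z\subseteq E$ and $S\in(I_E)^h$.
This event holds whenever $Z(S,E)=Z$, because then the tree gives the same output for $E$ and for~$E^*$.
So $\pi\ge2^{-\epsilon h}(2/B)^{|Z|}$ by~(\ref{e-typ}).

The patterns with $|I_E|\le\frac34|I|$ contribute at most $(3/4)^{h/2}(2/B)^{|Z|}$ to $\pi$, by (\ref{e-spread}) and~(\ref{e-sub}).
For every other pattern, the restriction of $\lambda_{E^*}$ to $I$ is a guess with score at least $|I|/4$.
By (\ref{e-spread}) and (\ref{e-I}), these patterns contribute at most $2^{-h}(2/B)^{|Z|}$.
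Therefore
\[
2^{-\epsilon h}\le(3/4)^{h/2}+2^{-h}<2\cdot2^{-h/5}\ .
\]
This is false, since $\epsilon\le1/12$ and $h\ge12$.
\end{proof}

\begin{corollary}
Let $\delta>0$ and a sufficiently large $K$ be constants.
Let $w=\Theta(\log m)$, $t\ge\log m$ and $m\ge nt^{2+\delta}$.
On each variant of the PRAM, the least loss of a copying simulation with slowdown at most $Kt$ is $\Theta(\frac{m}{t\log m})$.
\end{corollary}
\begin{proof}
We may assume $\delta\le1$.
For large $m$ we have $t\le\sqrt{m/\log m}$, and $n=o(\frac{m}{t\log m})$.
Apply Theorem~\ref{t-upper}, and Theorem~\ref{t-copy} with $\delta/2$ and $Kt$ in place of $\delta$ and~$t$.
\end{proof}

\section{A Lower Bound for Arbitrary Encodings}
\label{any}

The preceding proof uses only reads, once the memory is filled.
No such proof for these patterns can cover arbitrary encodings.
To see this, let $f\le1/2$ and give each segment $B-1$ private cells of $W$, with contents $y_1,\dots,y_{B-1}$.
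Put $y_0=y_B=0$.
Let $z_j$ be the content of the $j$th cell of the segment, or $0$ if that cell is faulty.
Wherever the hidden cell is, the words $y_{j-1}\oplus y_j\oplus z_j$ for $1\le j\le B$ can be given arbitrary values.
So a read-only memory loses nothing and needs three accesses per read.

We therefore use writes.
We show that an algorithm which knows the contents of $W$ can make the simulation reveal many hidden cells quickly, and that no algorithm can find them so quickly.

Consider any simulation with slowdown $t$, and suppose that
\begin{equation}
\label{e-ass}
\Lambda<c\,\frac{m}{(tw)^2}
\end{equation}
for a small constant $c=c(f)>0$.
Put $k=4\Lambda w$ and $B=\lfloor F/k\rfloor$.
Since $\Lambda\ge n\ge1$, for small $c$ we have $w\ge5$, $N\ge n$, $kw\le m$, $B\ge1/(1-f)$ and $kB\ge fm/2$.

Choose a pattern $E$ and a string $D\in[Q]^N$ uniformly and independently.
Run the preprocessing and write $D$ to the virtual memory by a fixed schedule of batches.
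Let $Y$ be the resulting contents of $W$.
Let $X$ consist of $Y$ and, for each segment, the content of its hidden cell.

An {\em explorer\/} is a randomized algorithm that is given $Y$ and may test cells of the sparse region.
When it finds a hidden cell, it learns its content.
It {\em succeeds\/} if it finds $k/4$ hidden cells within its first $kB/50$ tests.

\begin{lemma}
\label{l-expl}
Every explorer succeeds with probability at most $2^{-k/4}$.
\end{lemma}
\begin{proof}
Put $j=k/4$.
Suppose first that $X$ is uniform in $[Q]^{N+\Lambda}$ and independent of $E$; the explorer stops if it sees anything for which it is not defined.
Fix $X$ and the random choices of the explorer.
A successful run, up to the moment of success, is determined by which $j$ of its tests find new hidden cells.
It has probability at most $B^{-j}$.
So the probability of success is at most $\binom{\lfloor kB/50\rfloor}{j}B^{-j}\le(4e/50)^j\le4^{-j}$.

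In the actual experiment, $E$ and $X$ determine $D$.
So each value of $(E,X)$ has probability at most $B^{-k}Q^{-N}$.
This is $Q^\Lambda=2^j$ times its probability under the uniform distribution.
\end{proof}

An explorer can follow the simulation on batches of its own choice, testing each cell of the sparse region when it is first accessed.
This costs at most $nt$ tests per batch.
Its {\em picture\/} consists of the current contents of $W$, and the addresses and current contents of the hidden cells found so far.

Put $d=\lfloor n/(6w)\rfloor$.
For a picture $P$ and a set $S$ of $n$ addresses, consider all states obtained from $P$ by making at most $d$ further cells of the sparse region operational, with arbitrary contents, and leaving the others faulty.
Let $A(P,S)\subseteq[Q]^S$ be the set of answers that the simulation gives within $t$ steps, from these states, to the batch that reads~$S$.
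Then
\[
|A(P,S)|\le(mQ+1)^d\le Q^{3d}\le2^{n/2}\ .
\]
Let $\cL(P)$ be the set of strings $V\in[Q]^N$ such that, for every $S$, some member of $A(P,S)$ differs from the restriction $V_S$ in at most $n/10$ coordinates.

\begin{fact}[\cite{Nat,HL}]
\label{f-nat}
If $\cL\subseteq[Q]^N$ has more than $(NQ^2)^n$ elements, then its projection on some set of $n$ coordinates contains a product of $n$ two-element sets.
\end{fact}

\begin{lemma}
\label{l-list}
For every picture $P$ we have $|\cL(P)|\le Q^{3n}$.
\end{lemma}
\begin{proof}
Otherwise, by Fact~\ref{f-nat}, the projection of $\cL(P)$ on some $S$ contains a product of two-element sets, with $2^n$ members.
One answer is within distance $n/10$ of at most $\sum_{i\le n/10}\binom ni\le2^{0.47n}$ of them.
So $A(P,S)$ accounts for at most $2^{0.97n}$ members, a contradiction.
\end{proof}

We now describe an explorer.
Put $M=\sqrt{kwm}$, and note that $n\le kw\le M$.

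\noindent
{\bf Stage 1:} A target close to $D$ is chosen.

Given $Y$, the string $D$ is determined by the addresses and contents of the hidden cells.
So its conditional entropy satisfies $H(D\mid Y)\le2kw$.
Start with $J=\emptyset$, and add an address $i$ to $J$ as long as there is one with $H(D_i\mid Y,D_J)>M/m$.
The resulting set does not depend on the outcome of the experiment.
By the chain rule $|J|\le2kwm/M=2M$.

The explorer reads the addresses in $J$.
It then draws a {\em target\/} $D^*$ from the conditional distribution of $D$ given $Y$ and $D_J$.
The target is uniformly distributed in $[Q]^N$.
Two independent samples from a distribution $(p_v)$ differ with probability $\sum_vp_v(1-p_v)\le\sum_vp_v\log(1/p_v)$.
Hence the Hamming distance $\Delta$ between $D$ and $D^*$ satisfies $\Ex\Delta\le N\cdot M/m\le M$.

\noindent
{\bf Stage 2:} The virtual memory is moved towards the target.

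As long as $D^*\notin\cL(P)$ for the current picture $P$, the explorer picks a set $S$ that witnesses this.
It reads $S$, and then writes $D^*_S$ to~$S$.

\begin{lemma}
\label{l-steer}
The explorer stops after at most $t(15M+20\Delta)$ tests.
\end{lemma}
\begin{proof}
Stage 1 takes at most $(|J|+n)t\le3Mt$ tests.
Consider an iteration of Stage~2.
Suppose that the read finds at most $d$ new hidden cells.
Then its answer, which is the true content of $S$, belongs to $A(P,S)$.
By the choice of $S$ it differs from $D^*_S$ in more than $n/10$ coordinates.
So the write lowers the distance between the virtual memory and $D^*$ by more than $n/10$.
This distance never grows, so there are at most $10\Delta/n$ such iterations.

Every other iteration finds more than $n/(6w)$ new hidden cells.
There are at most $6kw/n\le6M/n$ of these.
An iteration takes at most $2nt$ tests.
\end{proof}

\begin{theorem}
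\label{t-any}
There is $c=c(f_s)>0$ such that every simulation with slowdown $t$ has loss at least $c\,\frac{m}{(tw)^2}-\ell$.
\end{theorem}
\begin{proof}
Suppose that (\ref{e-ass}) holds, so that $tM\le2\sqrt c\,m$.
With probability at least $1/2$ we have $\Delta\le2M$.
In that case, for small $c$, Lemma~\ref{l-steer} bounds the number of tests by
\[
55tM\le110\sqrt c\,m\le fm/100\le kB/50\ .
\]

When the explorer stops, $D^*\in\cL(P)$ for its final picture $P$.
By (\ref{e-W}), the number of pictures with fewer than $k/4$ hidden cells is at most
\[
Q^{|W|}(mQ+1)^{k/4}\le Q^{N+\Lambda-k/4}\ .
\]
By Lemma~\ref{l-list}, their sets $\cL(P)$ together contain at most
\[
Q^{N+\Lambda+3n-k/4}\le Q^{N+4\Lambda-w\Lambda}\le Q^{N-1}
\]
strings.
Since $D^*$ is uniform, the explorer stops with fewer than $k/4$ hidden cells with probability at most $1/Q$.
It therefore succeeds with probability at least $1/2-1/Q>2^{-k/4}$.
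This contradicts Lemma~\ref{l-expl}.
\end{proof}

At slowdown $\Theta(\log m)$, with $w=\Theta(\log m)$ and $n=o(m/\log^4m)$, the optimal loss over all encodings thus lies between $\Omega(m/\log^4m)$ and $\cO(m/\log^2m)$.
Whether encoding helps a writable memory remains open.

\begin{thebibliography}{99}

\bibitem{AV}
A. Aggarwal and J. S. Vitter.
The input/output complexity of sorting and related problems.
{\em Communications of the ACM}, 31(9), 1988.

\bibitem{ALWZ}
R. Alweiss, S. Lovett, K. Wu and J. Zhang.
Improved bounds for the sunflower lemma.
{\em Annals of Mathematics}, 194(3), 2021.

\bibitem{BBD}
D. Belazzougui, F. C. Botelho and M. Dietzfelbinger.
Hash, displace, and compress.
In {\em Proc. ESA}, 2009.

\bibitem{CGI}
B. S. Chlebus, A. Gambin and P. Indyk.
PRAM computations resilient to memory faults.
In {\em Proc. ESA}, LNCS 855, 1994.

\bibitem{CGP}
B. S. Chlebus, L. G{\k a}sieniec and A. Pelc.
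Deterministic computations on a PRAM with static processor and memory faults.
{\em Fundamenta Informaticae}, 55(3--4), 2003. arXiv:1801.00237.

\bibitem{GI}
L. G{\k a}sieniec and P. Indyk.
Efficient parallel computing with memory faults.
In {\em Proc. FCT}, LNCS 1279, 1997.

\bibitem{Gol}
A. Golynski.
Optimal lower bounds for rank and select indexes.
{\em Theoretical Computer Science}, 387(3), 2007.

\bibitem{GORR}
A. Golynski, A. Orlandi, R. Raman and S. S. Rao.
Optimal indexes for sparse bit vectors.
arXiv:1108.2157, 2011.

\bibitem{GLMWZ}
M. G\"o\"os, S. Lovett, R. Meka, T. Watson and D. Zuckerman.
Rectangles are nonnegative juntas.
{\em SIAM Journal on Computing}, 45(5), 2016.

\bibitem{HL}
D. Haussler and P. M. Long.
A generalization of Sauer's lemma.
{\em Journal of Combinatorial Theory, Series A}, 71(2), 1995.

\bibitem{Indyk}
P. Indyk.
On word-level parallelism in fault-tolerant computing.
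In {\em Proc. STACS}, 1996.

\bibitem{Kim}
Y. Kim, A. A. Sharma, R. Mateescu, S.-H. Song, Z. Z. Bandic, J. A. Bain and B. V. K. Vijaya Kumar.
Locally rewritable codes for resistive memories.
arXiv:1602.01202, 2016.

\bibitem{KT}
A. V. Kuznetsov and B. S. Tsybakov.
Coding in a memory with defective cells.
{\em Problemy Peredachi Informatsii}, 10(2), 1974.

\bibitem{LR}
V. Lecomte and P. Ramakrishnan.
Optimal shallow circuits for majority.
arXiv:2609.34029, 2026.

\bibitem{Milt}
P. B. Miltersen.
Lower bounds on the size of selection and rank indexes.
In {\em Proc. SODA}, 2005.

\bibitem{Mon}
A. Montanari.
Estimating random variables from random sparse observations.
{\em European Transactions on Telecommunications}, 19(4), 2008.

\bibitem{Nat}
B. K. Natarajan.
On learning sets and functions.
{\em Machine Learning}, 4(1), 1989.

\bibitem{RT}
P. Raghavendra and N. Tan.
Approximating CSPs with global cardinality constraints using SDP hierarchies.
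In {\em Proc. SODA}, 2012.

\end{thebibliography}

\end{document}
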